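# Regularized Self-Labeling Is Optimal for Gradient-Based Fine-Tuning from Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning on noisy labels often works better when the model stays near its pre-trained weights and relabels the data with its own predictions. We ask how much this can gain, and whether another training method could gain more. We answer both questions exactly for high-dimensional features that consist of a low-dimensional signal and Gaussian nuisance directions. The model allows any fixed number of classes and both independent and correlated label noise. A form of *regularized self-labeling* approaches an explicit test accuracy in a constant number of epochs. Outside a countable set of parameter values, no algorithm exceeds this accuracy with $o(d)$ forward and backward passes over $d$-dimensional features, even with unlimited computation between passes. Earlier optimality theorems of this kind allow a constant number of iterations, and $d$ passes suffice to read the entire data set. We then determine the sample size needed for balanced, clustered classes when only a small fraction $\beta$ of the labels is informative. It is not of the classical order $d/\beta^2$. There is a sharp threshold, with an explicit constant, at order $d/\beta^{4/3}$ for two classes and $d/\beta$ for three or more.

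## 1 Introduction

Labels for a target task are often cheap and unreliable. The usual remedy is to start from a pre-trained model and alter the training procedure so that it resists wrong labels. There are many such procedures, including robust losses, reweighting, relabeling, early stopping and distance constraints. They are mostly compared by experiment, so it is unclear how far any of them is from the best possible one.

Li and Zhang (2021) proposed *regularized self-labeling*, which keeps the weights near the pre-trained model while correcting and reweighting labels according to the model's predictions. They found that these components reinforce each other. Their generalization bound depends on the distance traveled and does not address label noise or self-labeling. Their work therefore raises two questions. Does self-labeling change the amount of noisy data that is needed, or does it only improve a constant? Could a different loss, optimizer or relabeling rule do better?

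In Section 4.1, we bound the accuracy of every algorithm that accesses the features through forward and backward passes. The algorithm may be randomized and discontinuous, and it may make a number of passes linear in the dimension. The bound is the fixed point of a low-dimensional recursion. In Section 4.2, we give a form of regularized self-labeling that follows this recursion and therefore matches the bound.

In Section 5, we solve the recursion for $K$ balanced classes with whitened features. Suppose that each label is kept with probability $\beta$ and is otherwise redrawn uniformly, and that the pre-trained head has correlation $\rho$ with the target. For small $\beta$ and $\rho$, the required sample sizes are as follows. Here $m\in(0,1)$ measures class separation.

| Information used | $K=2$ | $K\ge3$ |
|---|---|---|
| Class means of the noisy labels | order $d/\beta^2$ | order $d/\beta^2$ |
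| Self-labeling with noisy labels ($\rho=0$) | $\dfrac{(2/9)^{1/3}\,d}{m^4\beta^{4/3}}$ | $\dfrac{d}{\sqrt{2(K-2)}\,m^4\beta}$ |
| Self-labeling with the pre-trained head ($\beta=0$) | $\dfrac{2d}{9m^8\rho^4}$ | $\dfrac{d}{2(K-2)m^6\rho^2}$ |

The last two rows are sharp. Slightly above them, self-labeling approaches the Bayes accuracy. Slightly below them, every algorithm with $o(d)$ passes approaches chance.

We thus obtain a limit on gradient-based fine-tuning that holds for linearly many passes, an algorithm that attains it, and new exponents for the cost of label noise.

## 2 Related Work

**Label noise.** For binary labels flipped with probability $\eta$, the classical sample bounds scale as $(1-2\eta)^{-2}=\beta^{-2}$ (Angluin and Laird, 1988; Natarajan et al., 2013). Distribution-free algorithms and hardness results for noisy linear classification include Chandrasekaran et al. (2024) and Diakonikolas et al. (2022, 2025). We instead assume structure in the features and ask for the exact optimum.

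**Self-labeling.** Frei et al. (2022) show that self-training turns a classifier with small constant error into a nearly optimal one in mixture models. Das et al. (2025) prove that retraining on predicted labels can help under label noise. Closest to our algorithm, Javanmard et al. (2025) use approximate message passing (AMP) to derive the best rule for combining predictions with noisy binary labels within a family of retraining schemes. We compare against all algorithms that use $o(d)$ passes.

For two Gaussian clusters with unknown covariance and no labels, Davis et al. (2021) show that nearly linear sample size suffices statistically, while their efficient algorithm uses about $d^2$ samples. Section 5 shows how weak labels remove this gap. The mechanism resembles the effect of side information in tensor PCA (Richard and Montanari, 2014).

**Limits of first-order methods.** Celentano et al. (2020) and Montanari and Wu (2024) prove that Bayes AMP is optimal among first-order methods for regression and low-rank estimation. Their theorems take Lipschitz updates and a number of iterations that stays fixed as the dimension grows. Simchowitz et al. (2018) allow arbitrary matrix-vector queries and prove logarithmic query lower bounds for PCA. To our knowledge, an exact accuracy limit against linearly many arbitrary queries is new.

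We use several existing ideas. Our algorithm is an orthogonalized Bayes AMP, in the spirit of Rangan (2011) and Montanari and Wu (2024). Conditioning a Gaussian matrix on past products follows Bolthausen (2014) and Bayati and Montanari (2011). Rotational symmetry was used to simplify adaptive queries by Chewi et al. (2023). Our bound on adaptive measurements follows the information-theoretic approach of Arias-Castro et al. (2013) and Russo and Zou (2016). The new step is a coupling, Lemma A.4, that controls all passes at once.

## 3 Preliminaries

**Problem setup.** Fix an integer $r$, a number $\sigma>0$, and a joint law of $(\bar z,y,\tilde y)$. Here $\bar z\in\mathbb R^r$ is a latent vector with $\|\bar z\|\le B$, $y\in\{1,\dots,K\}$ is the true label, and the observed label $\tilde y$ takes finitely many values. The feature vector is

$$x=Wz+(I-WW^\top)g\in\mathbb R^d,\qquad z=\bar z+\sigma\epsilon, \tag{1}$$

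where $\epsilon$ and $g$ are standard Gaussian and independent of each other and of everything else. The unknown target $W\in\mathbb R^{d\times r}$ has orthonormal columns. We think of $x$ as the output of a frozen backbone.

The pre-trained head is $\hat W^{(s)}=\rho V_0$, where $\rho\in[0,1)$ and $V_0\in\mathbb R^{d\times r}$ is known and has orthonormal columns. The target lies at a fixed distance from it, in a random direction:

$$W=\rho V_0+\sqrt{1-\rho^2}\,W',$$

where $W'$ is a uniformly random orthonormal $r$-frame orthogonal to $V_0$.

Given $W$, we draw $n$ independent examples. Let $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times r}$ have rows $x_i^\top$ and $z_i^\top$, and let $\tilde Y$ be the list of observed labels. The test accuracy of a classifier $f$ is $\Pr[f(x)=y]$ on a fresh example. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

**Modeling label noise.** The noise is *independent* if the law of $\tilde y$ given $(\bar z,y)$ depends only on $y$, and *correlated* otherwise. We allow both. For example, $\bar z$ may contain a spurious attribute that misleads the annotator. Unlabeled examples are included by letting $\tilde y$ take the value "missing".

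**Gradient-based algorithms.** A *$T$-pass algorithm* knows $V_0$, $\tilde Y$ and the model parameters, but not $W$. It makes at most $T$ adaptive queries. Each query is a forward pass $v\mapsto Xv$ or a backward pass $u\mapsto X^\top u$. It then outputs an arbitrary classifier. Its other computation is unrestricted.

Consider a network of any depth trained on top of $x$, with $k$ units in its first layer. One full-batch or mini-batch gradient step costs at most $2k$ passes. This is true for any loss, optimizer, layer-wise projection, and rule that relabels or reweights examples from the network's outputs. Methods that read the features individually, such as nearest neighbors, are not covered. With $T=d$, an algorithm can read all of $X$.

## 4 Our Proposed Approaches

Our results are stated in terms of a low-dimensional problem. For an $r\times r$ matrix $S\succeq0$, let

$$h_S=Sz+S^{1/2}\zeta,\qquad \zeta\sim\mathcal N(0,I_r)\text{ independent}.$$

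This models the output of a head whose signal-to-noise ratio is $S$. Conditioning on $h_S=h$ reweights the joint law by $\exp(h^\top z-z^\top Sz/2)$, and we use this to define conditional expectations for every $h\in\mathbb R^r$. Set

$$\hat z_S(h,\tilde y)=\mathbb E[z\mid h_S=h,\tilde y],\qquad \psi_S(h,\tilde y)=(I+S)\hat z_S(h,\tilde y)-h,$$

$$\Psi(S)=\mathbb E\big[\psi_S(h_S,\tilde y)\,\psi_S(h_S,\tilde y)^\top\big].$$

Let $\operatorname{Acc}(S)$ be the best accuracy for predicting $y$ from $h_S$. Define

$$S_0=\frac{\rho^2}{1-\rho^2}I,\qquad S_{t+1}=S_0+\alpha\Psi(S_t). \tag{2}$$

By Lemma A.1, $S_t$ increases to a fixed point $S_\infty$. Write $A^\star(\alpha,\rho)=\operatorname{Acc}(S_\infty)$.

### 4.1 Fine-tuning and its limits

Call a matrix $\bar S\succ0$ a *barrier* if $\bar S\succ S_0+\alpha\Psi(\bar S)$.

**Theorem 4.1 (Limit of gradient-based fine-tuning).** *For every barrier $\bar S$ and every $\varepsilon>0$, there is $\theta>0$ such that, for all large $d$, every $T$-pass algorithm with $T\le\theta d$ has expected test accuracy at most $\operatorname{Acc}(\bar S)+\varepsilon$.*

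*Relation to prior works.* Earlier optimality proofs follow an algorithm one iteration at a time. We instead draw, in advance, the outputs that a head of quality $\bar S$ would give on the training set. We show that the entire run can be generated from these outputs and a few linear measurements of $Z$. Each backward pass then extracts essentially one coordinate of a single fixed residual matrix. By Bessel's inequality, all backward passes together gain at most about $\alpha\Psi(\bar S)$, which is too little to reach $\bar S$. The proof is in Appendix A.

### 4.2 Fine-tuning and self-labeling

Our algorithm has three components.

**Removing memorization.** An example's own gradient contributes to its current score. We subtract this contribution before using the score, so that the model does not confirm a label merely because it has trained on it.

**Label correction and reweighting.** We combine the corrected score and the observed label by Bayes' rule. A confident score overrides the label, while an uncertain score defers to it. The resulting residual is the example's weight in the next gradient.

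**Regularization.** Each update is orthogonal to the pre-trained head and to earlier gradients, and is shrunk according to (2). This fixes the distance traveled.

> **Algorithm 1: Regularized self-labeling**
>
> Set $\hat W_0=\hat W^{(s)}$ and $R_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Compute the corrected scores $\hat H_t=X\hat W_t(I+S_t)-R_{t-1}$, with rows $\hat h_i^\top$.
> 2. Let $\hat Z_t$ have rows $\hat z_{S_t}(\hat h_i,\tilde y_i)^\top$, and set $R_t=\hat Z_t(I+S_t)-\hat H_t$.
> 3. Let $P_t$ project onto the span of the columns of $V_0,X^\top R_0,\dots,X^\top R_{t-1}$. Set
> $$\hat W_{t+1}=\hat W_t+\tfrac1d(I-P_t)X^\top R_t\,(I+S_{t+1})^{-1}.$$
>
> After $t$ epochs, classify $x$ by the most probable $y$ given $h_{S_t}=(I+S_t)\hat W_t^\top x$.

Unlike the procedure of Li and Zhang (2021), Algorithm 1 uses soft labels and requires the low-dimensional law of $(z,y,\tilde y)$. Each epoch costs $2r$ passes.

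**Theorem 4.2 (Accuracy of regularized self-labeling).** *For every fixed $t$, the test accuracy of Algorithm 1 after $t$ epochs converges in probability to $\operatorname{Acc}(S_t)$, and*

$$\|\hat W_t-\hat W^{(s)}\|_F^2\to\operatorname{tr}\big[(I+S_0)^{-1}-(I+S_t)^{-1}\big].$$

*Moreover, $\operatorname{Acc}(S_t)$ increases to $A^\star(\alpha,\rho)$.*

**Corollary 4.3 (Optimality).** *Fix the law of $(z,y,\tilde y)$ and $\alpha$. For all $\rho$ outside a countable set and every $\varepsilon>0$, there are $t$ and $\theta>0$ such that, for all large $d$:*

- *Algorithm 1 has expected accuracy at least $A^\star(\alpha,\rho)-\varepsilon$ after $t$ epochs;*
- *every algorithm with at most $\theta d$ passes has expected accuracy at most $A^\star(\alpha,\rho)+\varepsilon$.*

*If $\Psi(S_0)\succ0$, the same holds for the given $\rho$ and all $\alpha$ outside a countable set.*

*Proof.* For $\rho'>\rho$, the fixed point $S_\infty(\alpha,\rho')$ is a barrier for $(\alpha,\rho)$. The function $\rho\mapsto A^\star(\alpha,\rho)$ is nondecreasing by Lemma A.1, so it has countably many discontinuities. At a continuity point, take $\rho'$ close to $\rho$ and apply Theorems 4.1 and 4.2. If $\Psi(S_0)\succ0$, then $S_\infty(\alpha',\rho)$ is a barrier for every $\alpha'>\alpha$, and the same argument applies. ∎

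## 5 Sharp Thresholds under Heavy Noise

**Setup.** Let $y$ be uniform on $K\ge2$ classes and let $r=K-1$. Let $\mu_1,\dots,\mu_K\in\mathbb R^{K-1}$ form a regular simplex, with $\|\mu_k\|^2=K-1$ and $\mu_j^\top\mu_k=-1$ for $j\ne k$. This is the class geometry observed by Papyan et al. (2020). Put $\bar z=m\mu_y$, where $m\in(0,1)$ and $m^2+\sigma^2=1$. Then $x$ has identity covariance, so its second moments reveal nothing about $W$. The observed label equals $y$ with probability $\beta$ and is otherwise redrawn uniformly.

Define

$$a=m^4\alpha,\qquad q=m^2\rho^2+a\beta^2,\qquad 
\Lambda=\begin{cases}\tfrac92\,a\,q^2,&K=2,\\[2pt] 2(K-2)\,a\,q,&K\ge3.\end{cases}$$

**Theorem 5.1 (Sharp threshold).** *Fix $K$ and $m$. Consider a sequence of parameters with $\alpha\to\infty$, $\beta\to0$ and $\rho\to0$, where $d\to\infty$ is taken first.*

1. *If $\liminf\Lambda>1$, then $A^\star(\alpha,\rho)$ tends to the Bayes accuracy of a classifier that knows $W$.*
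2. *If $\limsup\Lambda<1$, then there are barriers with $\operatorname{Acc}(\bar S)\to1/K$. Hence the best accuracy attainable with $o(d)$ passes tends to chance.*

The proof is in Appendix B. Setting $\Lambda=1$ with $\rho=0$ or $\beta=0$ gives the last two rows of the table in Section 1.

**Implications.** When $\rho=0$, the first epoch of Algorithm 1 uses only the class means of the noisy labels. It gives $S_1=\alpha m^2\beta^2I$, so it needs $n$ of order $d/\beta^2$ to beat chance by a constant. Near the threshold, the first epoch is only slightly better than chance, and essentially all of the final accuracy comes from self-labeling.

Pre-training and noisy labels enter through the single number $q$. Their role is to supply a weak initial signal, which self-labeling amplifies using the cluster structure of the features. With three or more classes, this structure first appears in third moments. With two balanced classes, it first appears in fourth moments. This accounts for the two exponents.

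## 6 Conclusion

For features of the form (1), we determined the best accuracy that gradient-based fine-tuning can obtain from noisy labels, and showed that regularized self-labeling attains it. Under heavy noise, self-labeling changes the exponent of the sample size. The analysis assumes a frozen backbone and Gaussian nuisance directions, and the algorithm knows the low-dimensional noise model. Removing these assumptions remains open.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
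- M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- R. Das et al. Retraining with predicted hard labels provably increases model accuracy. *ICML*, 2025.
- D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv preprint, 2021.
- I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.
- I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
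- S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
- A. Javanmard, R. Das, A. Epasto, and V. Mirrokni. Self-boost via optimal retraining: An analysis via approximate message passing. arXiv preprint, 2025.
- D. Li and H. R. Zhang. Improved regularization and robustness for fine-tuning in neural networks. *NeurIPS*, 2021.
- A. Montanari and Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. *Information and Inference*, 2024.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- V. Papyan, X. Y. Han, and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
- E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.
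- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A Proofs of Theorems 4.1 and 4.2

**Background.** We use two standard facts.

- If an adaptively chosen orthogonal projection of a standard Gaussian vector is revealed, the unrevealed part remains standard Gaussian on the orthogonal complement.
- For probability measures $\mathbb P,\mathbb Q$ and a bounded function $F$, the Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F. \tag{3}$$

Constants in $O(\cdot)$ may depend on the model parameters and on $\bar S$, but not on $d$, $T$ or the algorithm. We may assume $B>0$.

### A.1 The low-dimensional problem

**Lemma A.1.** *Let $\Gamma=(\sigma^{-2}I+S)^{-1}$.*

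1. *We have $z=\Gamma(h_S+\bar z/\sigma^2)+\Gamma^{1/2}\epsilon'$, where $\epsilon'$ is standard Gaussian and independent of $(\bar z,\tilde y,h_S)$.*
2. *The function $\psi_S(h,\tilde y)$ is jointly continuous in $(S,h)$. It is Lipschitz in $h$, uniformly for bounded $S$.*
3. *The functions $\Psi$ and $\operatorname{Acc}$ are continuous and nondecreasing in the semidefinite order, and $\Psi$ is bounded.*

*Proof.* Part 1 is the Gaussian posterior formula, applied conditionally on $(\bar z,\tilde y)$.

Continuity in part 2 follows by dominated convergence. The Jacobian of $\hat z_S$ in $h$ is the posterior covariance of $z$. By the formula in part 1, this is at most $(\sigma^2+B^2)I$.

For part 3, part 1 gives $\mathbb E[\bar z\mid h_S,\tilde y]/\sigma^2=\Gamma^{-1}\hat z_S-h_S$. Since $\epsilon/\sigma=(z-\bar z)/\sigma^2$,

$$\psi_S(h_S,\tilde y)=\mathbb E[z-\epsilon/\sigma\mid h_S,\tilde y].$$

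Thus $\Psi$ is bounded. If $S\preceq S'$, realize $h_{S'}$ as $h_S+h_{S'-S}$ with independent noises. The sum is a sufficient statistic for the pair. Hence $\operatorname{Acc}(S)\le\operatorname{Acc}(S')$, and conditional Jensen gives $\Psi(S)\preceq\Psi(S')$. Continuity follows by dominated convergence, using $\operatorname{Acc}(S)=\mathbb E\max_k\Pr[y=k\mid h_S]$. ∎

### A.2 A normal form for gradient-based algorithms

We maintain subspaces $\mathcal V\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^n$ on which $X$ and $X^\top$, respectively, are known. Both start at zero. There are two kinds of steps.

- A *forward step* chooses a unit vector $v\perp\mathcal V$, reveals $Xv$, and adds $v$ to $\mathcal V$.
- A *backward step* chooses a unit vector $u\perp\mathcal U$, reveals $X^\top u$, and adds $u$ to $\mathcal U$. It then lets $v$ be the normalized component of $X^\top u$ orthogonal to $\mathcal V$, reveals $Xv$, and adds $v$ to $\mathcal V$.

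We begin with $r$ forward steps on the columns of $V_0$, and call later forward steps *free*. Each query of an algorithm can be answered with at most one further step. After every step, $X^\top\mathcal U\subset\mathcal V$. Throughout, $T\le n$ and $T+2r\le d/2$.

Let $P$ project onto $\mathcal V$, and let $\Pi$ project onto $(\mathcal V+\operatorname{span}W)^\perp$. Put

$$C=W^\top(I-P)W,\qquad M=XPW.$$

After the initial steps, $PW=\rho V_0$ and $C^{-1}=I+S_0$.

**Lemma A.2 (Symmetry).** *After the initial steps, and after each later step, condition on the labels, the algorithm's randomness, the revealed vectors and $PW$. The conditional law of $(W,X)$ is invariant under $(W,X)\mapsto(OW,XO^\top)$ for every orthogonal $O$ that fixes $\mathcal V$ pointwise.*

*Proof.* The law of $(W,X,\tilde Y)$ is invariant under maps fixing $V_0$, and these maps preserve $XV_0$ and $PW$. This proves the first case. Revealing $Xv$ and $W^\top v$ preserves invariance under the subgroup that also fixes $v$. Finally, $X^\top u$ is transformed to $OX^\top u$, so conditioning on its value preserves invariance under the subgroup fixing that value. The claim follows by induction. ∎

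In particular, every free step satisfies

$$\mathbb E\|W^\top v\|^2\le\frac{r}{d-\dim\mathcal V}\le\frac{2r}{d}, \tag{4}$$

where the expectation is conditional on the past.

Next, we remove $X$ from the problem. An *oracle procedure* knows $\tilde Y$, has independent private randomness, and accesses $Z$ in two ways.

- A *measurement* chooses a unit vector $u\in\mathbb R^n$, orthogonal to all earlier ones, and returns $Z^\top u$.
- A *probe* chooses $c\in\mathbb R^r$ and returns $o=Zc+\zeta$, with fresh $\zeta\sim\mathcal N(0,I_n)$.

Summing over the probes made so far, define

$$\Sigma=\sum cc^\top,\qquad H=\sum oc^\top,\qquad N=\sum\zeta c^\top=H-Z\Sigma.$$

The *gain* of a measurement is $e=(Z-N)^\top u$, with the current value of $N$.

**Lemma A.3 (Reduction).** *A run in normal form can be generated by an oracle procedure whose private randomness includes $W$. Each step makes one probe, and a backward step first makes the measurement $u$. After each step, $C^{-1}=I+\Sigma$. In a backward step, $c=e/\|\xi\|$, where $\xi=\Pi X^\top u$ is conditionally standard Gaussian on the range of $\Pi$.*

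*Proof.* Unprimed matrices refer to the start of a step and primed matrices to its end. Suppose inductively that $C\succ0$. For the new vector $v$, put

$$b=W^\top v,\qquad v_\circ=v-(I-P)WC^{-1}b,\qquad \nu=\|v_\circ\|,\qquad c=C^{-1}b/\nu.$$

Then $v_\circ=\Pi v$ and $\nu^2=1-b^\top C^{-1}b$. We have $\nu>0$ almost surely. This follows from $\rho<1$ for initial steps, from Lemma A.2 for free steps, and from $\xi\ne0$ for backward steps. Since $C'=C-bb^\top$ and $XW=Z$, the Sherman–Morrison formula gives

$$C'^{-1}=C^{-1}+cc^\top,\qquad C'^{-1}b=c/\nu,\qquad Xv=\nu(Z-M)c+Xv_\circ. \tag{5}$$

Given $W,Z,\tilde Y$ and the past, the block $P_{\mathcal U^\perp}X\Pi$ is standard Gaussian. This holds initially by (1). It persists because each revealed vector is a known quantity plus one row or one column of this block.

When $Xv$ is revealed, define

$$\zeta=P_{\mathcal U^\perp}Xv_\circ/\nu+P_{\mathcal U}\zeta^0,$$

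where $\zeta^0$ is a fresh standard Gaussian. In a backward step, $\mathcal U$ here already contains $u$. Then $\zeta$ is conditionally standard Gaussian, and with $o=Zc+\zeta$,

$$P_{\mathcal U^\perp}Xv=\nu P_{\mathcal U^\perp}(o-Mc). \tag{6}$$

Since $P_{\mathcal U}Xv$ is already known, one probe determines $Xv$.

In a backward step,

$$(I-P)X^\top u=(I-P)WC^{-1}(Z-M)^\top u+\xi. \tag{7}$$

Since $PX^\top u$ is known, one measurement and a privately generated $\xi$ determine $X^\top u$. Substituting (7) into the definition of $c$ gives $c=C^{-1}(Z-M)^\top u/\|\xi\|$.

It remains to identify the numerator with the gain. By (5) and $M'=M+Xvb^\top$, a step changes $MC^{-1}-H$ by

$$(Mc+Xv/\nu-o)c^\top=P_{\mathcal U}(Xv_\circ/\nu-\zeta)c^\top. \tag{8}$$

Thus the columns of $MC^{-1}-H$ always lie in $\mathcal U$. For any $u\perp\mathcal U$, it follows that

$$C^{-1}(Z-M)^\top u=\big(Z(I+\Sigma)-H\big)^\top u=(Z-N)^\top u. \tag{9}$$

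∎

### A.3 Controlling all passes at once

**Lemma A.4 (Coupling).** *Fix $\bar S\succ0$. Consider an oracle procedure with at most $T\le n$ measurements, halted just before any probe that would violate $\Sigma\prec\bar S$. Its run can be coupled with a matrix $\bar H$, with rows $\bar h_i^\top$, so that:*

1. *The triples $(z_i,\tilde y_i,\bar h_i)$ are independent copies of $(z,\tilde y,h_{\bar S})$.*
2. *Given $Z$ and the run so far, the rows of $\bar H-H-Z(\bar S-\Sigma)$ are independent $\mathcal N(0,\bar S-\Sigma)$.*
3. *If $\bar R$ has rows $\psi_{\bar S}(\bar h_i,\tilde y_i)^\top$, then the measurements $u_j$ and their gains $e_j$ satisfy*
$$\mathbb E\sum_j\|e_j-\bar R^\top u_j\|^2=O(T).$$

*Proof.* First, we construct the coupling. Draw $\bar H=Z\bar S+\bar N$, where $\bar N$ is independent of everything else and has independent $\mathcal N(0,\bar S)$ rows. This gives part 1. With $\Delta=\bar S-\Sigma$, answer a probe $c$ by

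$$o=(\bar H-H)\Delta^{-1}c+\sqrt{1-c^\top\Delta^{-1}c}\;\zeta', \tag{10}$$

where $\zeta'$ is a fresh standard Gaussian. The halting rule ensures $c^\top\Delta^{-1}c<1$.

Suppose part 2 holds before the probe, so that $\bar N-N$ has conditionally independent $\mathcal N(0,\Delta)$ rows. Then $o=Zc+\zeta$, where

$$\zeta=(\bar N-N)\Delta^{-1}c+\sqrt{1-c^\top\Delta^{-1}c}\;\zeta'$$

is conditionally standard Gaussian. Each row of $\bar N-N$ has covariance $c$ with the corresponding entry of $\zeta$. Hence $\bar N-N-\zeta c^\top$ is independent of $\zeta$ and has row covariance $\Delta-cc^\top$. By induction, (10) gives the run the correct law and part 2 holds.

Next, we decompose the gain. Let $\hat Z$ have rows $\hat z_{\bar S}(\bar h_i,\tilde y_i)^\top$. We have $Z-\bar N=Z(I+\bar S)-\bar H=\bar R+(Z-\hat Z)(I+\bar S)$. Therefore

$$e_j-\bar R^\top u_j=(I+\bar S)(Z-\hat Z)^\top u_j+(\bar N-N)^\top u_j,$$

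with $N$ taken at the time of measurement $j$. By part 2, the last term has second moment at most $\operatorname{tr}\bar S$. It remains to show that

$$\mathbb E\sum_j\|(Z-\hat Z)^\top u_j\|^2=O(T). \tag{11}$$

Append dummy measurements so that there are exactly $T$, and put $U=[u_1,\dots,u_T]$. Condition on $\bar H$, $\tilde Y$, the private randomness and all the vectors $\zeta'$. By (10), each $u_j$ is now a deterministic function of the earlier values $a_i=(Z-\hat Z)^\top u_i$, $i<j$.

By Lemma A.1, with $\Gamma=(\sigma^{-2}I+\bar S)^{-1}$,

$$Z-\hat Z=J+E\Gamma^{1/2}.$$

Here $E$ is standard Gaussian and independent of $J$, and the rows of $J$ are independent, centered and bounded in norm by $\kappa=2B$. Because the $u_j$ are orthonormal, the law of $a_j$ given $J$ and the past is $\mathcal N(J^\top u_j,\Gamma)$. Thus the left side of (11), under this conditioning, equals $T\operatorname{tr}\Gamma+\mathcal R$, where $\mathcal R=\mathbb E\|U^\top J\|_F^2$.

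Finally, we bound $\mathcal R$ by a change of measure. Let $\mathbb P$ be the conditional law of $(J,a_1,\dots,a_T)$. Let $\mathbb Q$ give $J$ the same law and make the $a_j$ independent $\mathcal N(0,L\Gamma)$ vectors, independent of $J$, for some $L\ge1$. With $\gamma=\lambda_{\min}(\Gamma)$, the chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{rT}{2}\log L+\frac{\mathcal R}{2L\gamma}.$$

Under $\mathbb Q$, the matrix $U$ is independent of $J$. Hoeffding's lemma gives $\mathbb Ee^{\langle A,J\rangle}\le e^{\kappa^2\|A\|_F^2/2}$ for every fixed $A$. With $G$ an independent standard Gaussian $T\times r$ matrix,

$$\mathbb E_{\mathbb Q}\exp\frac{\|U^\top J\|_F^2}{4\kappa^2}
=\mathbb E\exp\frac{\langle UG,J\rangle}{\sqrt2\,\kappa}
\le\mathbb E e^{\|G\|_F^2/4}=2^{rT/2}.$$

By (3),

$$\frac{\mathcal R}{4\kappa^2}\le\frac{rT}{2}\log(2L)+\frac{\mathcal R}{2L\gamma}.$$

Taking $L=\max(1,4\kappa^2/\gamma)$ gives $\mathcal R\le4\kappa^2rT\log(2L)$. This proves (11). ∎

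### A.4 From the explored subspace to test accuracy

**Lemma A.5.** *Condition as in Lemma A.2, and let $(x,y)$ be a test example. The statistic $C^{-1}W^\top Px$ is sufficient for predicting $y$ from $Px$, and its joint law with $y$ is that of $(h_\Sigma,y)$. Every classifier computed from the run has conditional expected accuracy at most $\operatorname{Acc}(\Sigma)+O(d^{-1/2})$.*

*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$ and let $F=V^\top W$. Given $z$ and $y$, we have $V^\top x\sim\mathcal N(Fz,I-FF^\top)$. A sufficient statistic is

$$F^\top(I-FF^\top)^{-1}V^\top x=C^{-1}W^\top Px.$$

Its law is $\mathcal N(\Sigma z,\Sigma)$, since $F^\top(I-FF^\top)^{-1}F=C^{-1}-I$.

By Lemma A.2, the direction of $(I-P)x$ is uniform and independent of $(y,Px,\|(I-P)x\|)$. Write $\|(I-P)x\|^2=\|\Pi x\|^2+\omega$. Here $\omega$ is the squared norm of an $r$-dimensional projection of $x$, so $\mathbb E\omega\le\mathbb E\|z\|^2+r$. The variable $\|\Pi x\|^2$ is chi-squared with at least $d/2$ degrees of freedom and is independent of $(y,Px,\omega)$. Its density is unimodal and bounded by $O(d^{-1/2})$. Dropping $\omega$ therefore changes the joint law by $O(d^{-1/2})$ in total variation. After this change, $(I-P)x$ is independent of $(y,Px)$. ∎

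### A.5 Proof of Theorem 4.1

Apply Lemma A.3, and halt the procedure as in Lemma A.4. The initial steps do not cause a halt, since $S_0\prec\bar S$. Let $\Sigma^+$ be the final value of $\Sigma$, including the attempted probe if a halt occurs. Then

$$\Sigma^+=S_0+\sum_{\text{backward}}\frac{e_je_j^\top}{\|\xi_j\|^2}+\sum_{\text{free}}c_jc_j^\top.$$

Let $T\le\theta d$ for a small fixed $\theta$. With probability $1-O(\sqrt\theta)-o(1)$, all of the following hold:

- $\sum_j\|e_j-\bar R^\top u_j\|^2\le\sqrt\theta\,d$, by Lemma A.4 and Markov's inequality;
- $\sum_{\text{free}}\|b_j\|^2\le\sqrt\theta$, by (4) and Markov's inequality;
- $\|\xi_j\|^2\ge(1-2\theta)d$ for every $j$, by chi-squared concentration and a union bound;
- $\|\bar R^\top\bar R/d-\alpha\Psi(\bar S)\|\le\theta$, by the law of large numbers.

Since the $u_j$ are orthonormal, $\sum_j\bar R^\top u_ju_j^\top\bar R\preceq\bar R^\top\bar R$. By Cauchy–Schwarz, the backward steps contribute at most $\alpha\Psi(\bar S)+O(\theta^{1/4})I$.

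Before each attempted probe, $\|C^{-1}\|\le1+\|\bar S\|$. For small $\theta$, every free step therefore has $\nu^2\ge1/2$ and $\|c_j\|^2=O(\|b_j\|^2)$. The free steps contribute at most $O(\sqrt\theta)I$. Consequently,

$$\Sigma^+\preceq S_0+\alpha\Psi(\bar S)+O(\theta^{1/4})I\prec\bar S$$

for sufficiently small $\theta$. On this event no halt occurs, and the full run ends with $\Sigma\prec\bar S$. By Lemmas A.1 and A.5, the expected accuracy is at most $\operatorname{Acc}(\bar S)+O(\sqrt\theta)+o(1)$. Choosing $\theta$ small completes the proof. ∎

### A.6 Proof of Theorem 4.2

Run Algorithm 1 in normal form. The columns of $\hat W_t$ lie in $\mathcal V$, so there are no free steps. Epoch $t$ makes at most $r$ backward steps, on the vectors obtained by orthonormalizing the columns of $R_t$ against $\mathcal U$. These vectors are all determined before the epoch's first probe. At the start of the epoch, $P=P_t$.

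In this proof, $O(\cdot)$ and $o(\cdot)$ are in probability, and matrix errors are in Frobenius norm. The number of steps is bounded. We have $\|X\|_{\mathrm{op}}=O(\sqrt d)$ and $\|\xi_j\|^2=(1+o(1))d$. By induction over steps, $e_j=O(\sqrt d)$ and $c_j=O(1)$.

Let $D=\sum_ju_je_j^\top$, summed over completed steps. We prove by induction that, at the start of epoch $t$,

$$\Sigma=S_t+o(1),\qquad D=R_{t-1}+o(\sqrt d),\qquad \hat W_t=PW+o(1). \tag{12}$$

These hold exactly at $t=0$. Primes now denote values at the end of epoch $t$.

**The corrected scores.** In a backward step, $v_\circ/\nu=\xi/\|\xi\|$. Earlier measurement vectors satisfy $X^\top u_i\in\mathcal V\perp\xi$, while the current one satisfies $u^\top X\xi=\|\xi\|^2$. Thus (8) equals

$$ue^\top-P_{\mathcal U}\zeta c^\top=ue^\top+O(1).$$

Summing gives $MC^{-1}=H+D+O(1)$. By (12),

$$\hat H_t=H+o(\sqrt d). \tag{13}$$

**The gains.** Consider the oracle procedure that runs the first $t$ epochs and then makes the measurements of epoch $t$ without further probes. Its gains differ from the true gains by $O(1)$. Indeed, $u_j^\top\zeta_i$ is standard Gaussian whenever steps $i$ and $j$ belong to the same epoch.

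Apply Lemma A.4 to this procedure with $\bar S=S_t+\delta I$, where $\delta\in(0,1)$. By (12), it halts with probability $o(1)$. Part 3 gives

$$D'=P_{\mathcal U'}\bar R+O(1).$$

Part 2 and (13) show that $\|\bar H-\hat H_t\|_F^2/d$ is at most a constant times $\delta$, with probability tending to one. By Lemma A.1 and the law of large numbers, there is a function $w(\delta)\to0$ as $\delta\to0$ such that, with probability tending to one,

$$\|\bar R-R_t\|_F\le w(\delta)\sqrt d,\qquad \|R_t^\top R_t/d-\alpha\Psi(S_t)\|_F\le w(\delta).$$

The columns of $R_t$ lie in $\mathcal U'$, and $\delta$ is arbitrary. Hence $D'=R_t+o(\sqrt d)$, and

$$\Sigma'=S_0+D'^\top D'/d+o(1)=S_{t+1}+o(1).$$

**The weights.** By (5), backward step $j$ changes $PWC^{-1}$ by $(We_j+\xi_j)e_j^\top/\|\xi_j\|^2$. Sum over the epoch and multiply by $I-P$ to obtain

$$(P'-P)WC'^{-1}=\sum_j(I-P)(We_j+\xi_j)e_j^\top/\|\xi_j\|^2. \tag{14}$$

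By (7) and (9), the vector $(I-P)(X^\top u_j-We_j-\xi_j)$ lies in the span of the vectors $v_i$ added earlier in the same epoch. Let $N_i$ denote the value of $N$ before step $i$. By (6) and (9), the component along $v_i$ is

$$u_j^\top Xv_i-e_j^\top b_i=u_j^\top(N_j-N_i)b_i+\nu_i\,u_j^\top\zeta_i=O(1).$$

We may therefore replace $We_j+\xi_j$ by $X^\top u_j$ in (14), with error $o(1)$. Since $(I-P)X^\top D=0$,

$$(P'-P)WC'^{-1}=\tfrac1d(I-P)X^\top D'+o(1)=\tfrac1d(I-P)X^\top R_t+o(1).$$

Comparing with the update in Algorithm 1 gives $\hat W_{t+1}=P'W+o(1)$. This completes the induction.

**Accuracy and distance.** By (12), the score $(I+S_t)\hat W_t^\top x$ differs by $o(1)$ from the sufficient statistic of Lemma A.5. Both are functions of $Px$. By continuity, the class probabilities used by the algorithm differ by $o(1)$ from the true posterior given $Px$. The excess error of a plug-in classifier is at most twice the expected largest error in these probabilities. Its accuracy is therefore $\operatorname{Acc}(\Sigma)+o(1)=\operatorname{Acc}(S_t)+o(1)$.

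The distance formula follows from (12) and $\|(P-P_0)W\|_F^2=\operatorname{tr}[(I+S_0)^{-1}-C]$. The last assertion follows from Lemma A.1. ∎

## B Proof of Theorem 5.1

**A scalar recursion.** The symmetry group of the simplex acts irreducibly on $\mathbb R^{K-1}$, so $\Psi(sI)$ is a multiple of the identity. Put

$$\lambda=\frac{m^2s}{1+\sigma^2s},\qquad \ell=\frac{m\,h_{sI}}{1+\sigma^2s}=\lambda\mu_y+\sqrt\lambda\,g,$$

where $g\sim\mathcal N(0,I_{K-1})$. Let $\hat\mu_\beta=\mathbb E[\mu_y\mid\ell,\tilde y]$ and $\hat\mu_0=\mathbb E[\mu_y\mid\ell]$. Lemma A.1 and $m^2+\sigma^2=1$ give $\psi_{sI}=m\big((1+\lambda)\hat\mu_\beta-\ell\big)$. Therefore

$$\Psi(sI)=m^2\phi_\beta(\lambda)I,\qquad \phi_\beta(\lambda)=\frac{\mathbb E\|(1+\lambda)\hat\mu_\beta-\ell\|^2}{K-1}.$$

In the variable $\tau=m^2s$, recursion (2) iterates the map

$$F(\tau)=\frac{m^2\rho^2}{1-\rho^2}+a\,\phi_\beta\Big(\frac{\tau}{1+\sigma^2\tau/m^2}\Big).$$

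**Expansion near zero.** Since $\mathbb E[\hat\mu_\beta\mid\ell]=\hat\mu_0$,

$$\phi_\beta(\lambda)=\phi_0(\lambda)+\frac{(1+\lambda)^2}{K-1}\,\mathbb E\|\hat\mu_\beta-\hat\mu_0\|^2. \tag{15}$$

Write $\pi_k=\Pr[y=k\mid\ell]$. Bayes' rule gives

$$\hat\mu_\beta-\hat\mu_0=\frac{\beta K\pi_{\tilde y}\,(\mu_{\tilde y}-\hat\mu_0)}{1-\beta+\beta K\pi_{\tilde y}}.$$

As $\lambda\to0$, we have $K\pi_k\to1$ and $\hat\mu_0\to0$ in probability. By bounded convergence, the second term of (15) is $(1+o(1))\beta^2$ as $(\beta,\lambda)\to0$.

For the first term, note that $\hat\mu_0=\nabla\log\mathbb E_\mu e^{\mu^\top\ell}$, where $\mu$ is a uniformly random vertex. Its derivatives of each order are bounded. If $K\ge3$, Taylor expansion gives, in $L^2$,

$$(1+\lambda)\hat\mu_0-\ell=\tfrac\lambda2\,\mathbb E_\mu[\mu(\mu^\top g)^2]+O(\lambda^{3/2}).$$

For independent vertices $\mu,\mu'$, the leading term has second moment

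$$\tfrac{\lambda^2}{2}\,\mathbb E(\mu^\top\mu')^3=\tfrac{\lambda^2}{2}(K-1)(K-2).$$

If $K=2$, then $\hat\mu_0=\tanh\ell$, and in $L^2$,

$$(1+\lambda)\tanh\ell-\ell=\lambda^{3/2}(g-g^3/3)+O(\lambda^2),\qquad \mathbb E(g-g^3/3)^2=\tfrac23.$$

Set $(p,c_K)=(3,\tfrac23)$ for $K=2$, and $(p,c_K)=(2,\tfrac{K-2}{2})$ for $K\ge3$. We have shown that, uniformly in $a$,

$$F(\tau)=(1+o(1))\,(q+a\,c_K\tau^p)\qquad\text{as }(\tau,\beta,\rho)\to0. \tag{16}$$

In both cases, $\Lambda=\dfrac{p^p}{(p-1)^{p-1}}\,c_K\,a\,q^{p-1}$.

**Above the threshold.** The arithmetic–geometric mean inequality gives $q+ac_K\tau^p\ge\Lambda^{1/p}\tau$. Also, $\Lambda>1$ implies $q>0$. By (16), there is a fixed $\tau_1>0$ such that, far enough along the sequence, $F(\tau)>\tau$ on $[0,\tau_1]$. Every fixed point thus exceeds $\tau_1$.

The function $\phi_0$ is continuous. It is positive for $\lambda>0$, because $\hat\mu_0$ is bounded and $\ell$ is not. For $\tau\ge\tau_1$, the value $\lambda$ lies in a fixed compact subset of $(0,m^2/\sigma^2]$. By (15), every fixed point is therefore at least a positive constant times $a$, and so tends to infinity. Hence $\lambda\to m^2/\sigma^2$ at $S_\infty$.

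The best accuracy given $\ell$ is continuous in $\lambda$. At $\lambda=m^2/\sigma^2$, observing $\ell$ is equivalent to observing $z=W^\top x$. This proves part 1.

**Below the threshold.** Take $\bar\tau=(p\,a\,c_K)^{-1/(p-1)}$, which tends to zero. Then

$$q+ac_K\bar\tau^p=\bar\tau\Big(\frac1p+\frac{p-1}{p}\,\Lambda^{1/(p-1)}\Big).$$

Since $\limsup\Lambda<1$, equation (16) gives $F(\bar\tau)<\bar\tau$ far enough along the sequence. Thus $\bar S=(\bar\tau/m^2)I$ is a barrier. By continuity, $\operatorname{Acc}(\bar S)\to\operatorname{Acc}(0)=1/K$. Theorem 4.1 now gives part 2. ∎
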